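# On the complexity of generalized nonlinear complementarity problems with $P_*(\kappa)$ Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Lin solved the generalized linear complementarity problem by exponential smoothing and asked for efficient methods for its nonlinear counterpart. We study this question for solvable problems in $\Re^n$ whose data are continuously differentiable, Lipschitz and given by an oracle. Let $L$ be the logarithm of the ratio between a bound on the data and a solution, and the required residual. We first assume that the representative Jacobians at each point are $P_*(\kappa)$-matrices. The case $\kappa=0$ is known to be polynomial. We prove that for every fixed $\kappa>0$, every randomized algorithm needs at least $2^n-1$ evaluations in the worst case, even for $C^\infty$ uniform P-functions with $L=O(n^2)$. We then assume that the $P_*(\kappa)$ property also holds when the rows are evaluated at different points. Under this assumption a randomized non-interior continuation method, working in real arithmetic with known bounds, needs a number of evaluations polynomial in $n$, $\kappa$ and $L$. No convexity and no bound on second derivatives are required.

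**Key words.** generalized complementarity problem – $P_*(\kappa)$-mapping – uniform P-function – non-interior continuation method – oracle complexity

## 1. Introduction

Let $W^i_j:\Re^n\to\Re$ be continuously differentiable functions, where $i=1,\dots,n$ and $j=1,\dots,m_i$. The generalized complementarity problem (GCP) is to solve $H(x)=0$, where

$$H_i(x)=\min\{x_i,\,W^i_1(x),\dots,W^i_{m_i}(x)\},\qquad i=1,\dots,n. \tag{1}$$

For affine data this is the generalized linear complementarity problem (GLCP) of Cottle and Dantzig [4]. If every $m_i=1$, it is the nonlinear complementarity problem (NCP).

Peng and Lin [18] replaced the minimum in the GLCP by the exponential function of Kort and Bertsekas [13] and followed the resulting path by Newton's method. They proved global linear convergence when the inverse Jacobians stay bounded, and quadratic convergence near a nonsingular, strictly complementary solution. Qi and Liao [19] developed the approach further. Among the questions left in [18] is the design of efficient methods for the nonlinear problem.

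We take up this question in the sense of complexity theory. Suppose that $\Lambda\ge1$ bounds the data and some solution, and that a point with $\|H(x)\|\le\varepsilon\le 1$ is wanted. An efficient method should depend polynomially on $n$ and on

$$L=\ln(3\Lambda/\varepsilon).$$

Two theories of this kind are available. Monotone problems, linear or not, are solved by cutting plane methods [16]. Linear complementarity problems with a $P_*(\kappa)$-matrix are solved by the interior point methods of Kojima, Megiddo, Noma and Yoshise [12], at a cost that is also polynomial in the handicap $\kappa$. The value $\kappa=0$ corresponds to monotonicity, and every P-matrix has a finite handicap. E.-Nagy and Végh [6] and Ma, Végh and Vladu [14] have recently improved the dependence on $\kappa$.

For non-interior methods, Burke and Xu [2] obtained a bound that is polynomial in a condition number, and Dai, Diao, Liu and Zhang [5] obtained a polynomial bound for symmetric cone programming. The P-matrix GLCP reduces to the ordinary P-matrix problem [1]. Nonlinear $P_*(\kappa)$-mappings have also been studied [20]. However, the polynomial bounds known to us for nonlinear problems beyond the monotone class, such as those of Jansen, Roos, Terlaky and Yoshise [11], rest on an additional scaled smoothness condition.

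Cottle and Dantzig impose their hypothesis on all matrices formed by taking one row from each block. For nonlinear data the rows are gradients, so the hypothesis has two readings: the gradients may be taken at one common point, or at arbitrary points. We show that the two readings lead to very different complexity.

* **One common point (Theorem 1).** For every fixed $\kappa>0$, at least $2^n-1$ evaluations are needed on problems with $L=O(n^2)$. In fixed dimension, $\Omega((L/\ln L)^n)$ evaluations are needed. These bounds apply to randomized algorithms that receive derivatives of every order. The hard problems are NCPs with a $C^\infty$ uniform P-function and a strictly complementary solution. Thus the polynomial oracle complexity of monotone problems does not extend to any positive handicap.
* **Arbitrary points (Theorem 2).** A randomized non-interior continuation method needs $(2n(1+\kappa))^{O(1)}L\ln(2L)$ evaluations. The Lipschitz constant enters only through $L$, and the modulus of continuity of the gradients does not enter at all.

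Several ingredients have predecessors. Hiding information from an algorithm until it reaches a prescribed region goes back to Nemirovsky and Yudin [17]. Hirsch, Papadimitriou and Vavasis [10] proved exponential bounds for fixed points of mappings that need not have the P-property. Nested searches in a fixed order of the coordinates appear in [8,9]. Our contribution on this side is to realize such a search inside an almost monotone P-function, using a quantitative form of the distance property of Reed–Solomon codes and their duals [15]. For the algorithm we use the smoothing function of [13,18] and integral averaging [7]. Row-wise sets of generalized Jacobians were used in [3].

The paper is organized as follows. Sect. 2 contains the definitions and assumptions. The lower bound is proved in Sect. 3. In Sect. 4 we reformulate the GCP as a smooth equation and construct a well-conditioned local model of it. The algorithm is stated and analysed in Sect. 5, and Sect. 6 contains some remarks.

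Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm that it induces, and $\|\cdot\|_1$ is the 1-norm. Gradients are row vectors. We write $e_i$ for the $i$th unit vector, $e$ for the vector of ones and $r_+=\max\{r,0\}$. The symbol $[k=i]$ equals 1 if $k=i$ and 0 otherwise. Finally, $m_0=\sum_i m_i$.

## 2. Preliminaries

**Definition 1.** [12,20] *A matrix $M$ is a $P_*(\kappa)$-matrix if*

$$\sum_i u_iv_i+4\kappa\sum_i(u_iv_i)_+\ge0 \tag{2}$$

*whenever $v=Mu$. A mapping $F$ is a $P_*(\kappa)$-mapping if (2) holds whenever $u=x-y$ and $v=F(x)-F(y)$. It is a uniform P-function with modulus $c>0$ if $\max_iu_iv_i\ge c\|u\|^2$ for all such pairs.*

By differentiation, the Jacobians of a smooth $P_*(\kappa)$-mapping are $P_*(\kappa)$-matrices.

**Assumptions.**

**(A1)** *$|W^i_j(0)|\le\Lambda$ and $\|\nabla W^i_j(x)\|_1\le\Lambda$ for all $i,j,x$, and the GCP has a solution of norm at most $\Lambda$.*

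**(A2)** *For every $x$ and all $j_1,\dots,j_n$, the matrix with rows $\nabla W^i_{j_i}(x)$ is a $P_*(\kappa)$-matrix.*

**(A3)** *For all $x^1,\dots,x^n$ and all $j_1,\dots,j_n$, the matrix with rows $\nabla W^i_{j_i}(x^i)$ is a $P_*(\kappa)$-matrix.*

Clearly (A3) implies (A2), and the two coincide for affine data. An algorithm is given $n$, the $m_i$, $\kappa$, $\Lambda$ and $\varepsilon$. One *evaluation* returns the values and gradients of all $W^i_j$ at a point of its choice.

**Definition 2.** *A row family $\mathcal N$ consists of nonempty compact convex sets $\mathcal N_1,\dots,\mathcal N_n$ of row vectors. A representative matrix has its $k$th row in $\mathcal N_k$ for every $k$. We call $\mathcal N$ a $P_*(\kappa)$-family if all its representative matrices are $P_*(\kappa)$-matrices. Put*

$$I_k(u)=\{bu:\ b\in\mathcal N_k\},\qquad \pi_k(u)=\min_{b\in\mathcal N_k}u_k\,bu .$$

*A mapping $\Psi$ is subordinate to $\mathcal N$ if $\Psi_k(x+u)-\Psi_k(x)\in I_k(u)$ for all $x,u,k$.*

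Each $I_k(u)$ is a closed interval. Hence subordination is preserved by translations, by averages, and by componentwise maxima and minima. By the mean value theorem and separation, a differentiable mapping is subordinate exactly when all its Jacobians are representative matrices.

The left side of (2) is continuous and increasing in each product $u_iv_i$. This has two consequences. Under (A3), the closed convex hulls

$$\mathcal N^W_i=\overline{\rm co}\,\{\nabla W^i_j(x):\ 1\le j\le m_i,\ x\in\Re^n\}$$

form a $P_*(\kappa)$-family. Also, adding a nonnegative diagonal matrix preserves the $P_*(\kappa)$ property.

We fix a sufficiently large absolute constant $C_0$ and put

$$C=\max\{C_0,\ 2n(1+4\kappa)\}.$$

**Lemma 1.** *Let $\mathcal N$ be a $P_*(\kappa)$-family. Suppose that $r\ge0$, $d_k\ge0$ and $\pi_k(u)+d_k\le r$ for all $k$. Then $\pi_k(u)\ge-Cr$ and $d_k\le Cr$ for all $k$.*

*Proof.* Apply (2) to a representative matrix whose rows attain the minima $\pi_k(u)$. The positive products sum to at most $nr$. So each product is at least $-(1+4\kappa)nr$, and $d_k\le r+(1+4\kappa)nr$. □

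**Lemma 2.** *Let $\Psi$ be subordinate to a $P_*(\kappa)$-family, let $c>0$, and let $\psi_1,\dots,\psi_n$ be continuous and nondecreasing. Then $\Xi_k(x)=\Psi_k(x)+cx_k+\psi_k(x_k)$ defines a bijection of $\Re^n$, and*

$$\|x-y\|\le (C/c)\,\|\Xi(x)-\Xi(y)\| .$$

*Proof.* For $u=x-y$ we have $\pi_k(u)+cu_k^2\le\|u\|\,\|\Xi(x)-\Xi(y)\|$, so Lemma 1 gives the inequality. Thus $\Xi$ is injective and has a closed range. The range is also open, by invariance of domain. □

## 3. An exponential lower bound

In this section every $m_i=1$ and $W^i_1=F_i$. We take $0<\kappa\le1$, since increasing $\kappa$ only enlarges the class. Put

$$\Gamma=32^n,\qquad \theta=\frac{\kappa}{28n\Gamma^2},\qquad \gamma=\frac12\Big(\frac\theta2\Big)^n .$$

Let $U$ be the matrix that maps the values of a polynomial of degree less than $n$ at $1,\dots,n$ to its values at $n+1,\dots,2n$. The subspaces $V=\{(u,Uu)\}$ and $V^\perp=\{(U^Tw,-w)\}$ are orthogonal complements in $\Re^{2n}$.

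**Lemma 3.** *The norms of $U$, $U^{-1}$ and $U^T$ are at most $\Gamma$. For all $a\in V$ and $b\in V^\perp$ there is an index $k$ with $|a_kb_k|\ge\|a\|\,\|b\|/\Gamma^2$.*

*Proof.* Let $S\subset\{1,\dots,2n\}$ have $n$ elements, and let $S'$ be its complement. Lagrange interpolation gives $a_{S'}=Ea_S$ on $V$, where

$$|E_{ks}|=\prod_{s'\in S\setminus\{s\}}\frac{|k-s'|}{|s-s'|}\le\frac{(2n)^{n-1}}{(n-1)!\,2^{-(n-1)}}\le 11^n .$$

Here we used that the denominator is at least $r!\,(n-1-r)!$ for some $r$. By orthogonality, $b_S=-E^Tb_{S'}$ on $V^\perp$.

Since $n11^n\le\Gamma$, the norm of a vector in either subspace is at most $\Gamma$ times the largest modulus among any $n$ of its coordinates. This proves the first assertion. It also shows that at least $n+1$ indices satisfy $|a_k|\ge\|a\|/\Gamma$, and at least $n+1$ satisfy $|b_k|\ge\|b\|/\Gamma$. Some index satisfies both. □

The next lemma shows that $U$ converts an approximate sign condition into the exact inequality (2).

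**Lemma 4.** *Let $v=Uu$, and suppose that $v_jw_j\ge-14\theta\|v\|\,\|w\|$ for all $j$. Then the numbers $p_i=u_i(U^Tw)_i$ satisfy*

$$\sum_i(p_i)_+\ge\frac{\|u\|\,\|w\|}{2\Gamma^2},\qquad \sum_ip_i+4\kappa\sum_i(p_i)_+\ge0. \tag{3}$$

*Proof.* Put $a=(u,v)$, $b=(U^Tw,-w)$ and $X=\|a\|\,\|b\|/\Gamma^2$. We may assume $X>0$. The negative parts of the numbers $v_jw_j$ sum to at most $\kappa X/2$. Hence

$$\sum_ip_i=\sum_jv_jw_j\ge-\kappa X/2 .$$

By Lemma 3, either $|p_k|\ge X$ or $|v_kw_k|\ge X$ for some $k$. In the first case the last display gives $\sum(p_i)_+\ge X/2$, whatever the sign of $p_k$. In the second case $v_kw_k$ must be positive, so $\sum(p_i)_+\ge\sum v_jw_j\ge X/2$. Both inequalities follow. □

We now build a mapping that satisfies this sign condition and discloses its components one after another. Let $g:\Re^n\to\Re^n$ be a $C^\infty$ mapping with

$$\|g(y)-y\|\le\theta,\qquad \|\nabla g(y)-I\|\le\theta\qquad\text{for all }y. \tag{4}$$

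Fix a nondecreasing odd $C^\infty$ function $s$ with $s(r)=1$ for $r\ge1$. For $0<\delta\le\theta$ define

$$s_j(y)=s\big(g_j(y)/\delta\big),\qquad B_j(y)=\prod_{i<j}\big(1-s_i(y)^2\big),\qquad G_j(y)=\theta^jB_j(y)s_j(y)+\gamma y_j,$$

and

$$F(x)=U^TG\big(U(x-2e)\big). \tag{5}$$

If $|g_j(y)|>\delta$, then $B_{j+1},\dots,B_n$ vanish near $y$. Near such a point $G$ does not depend on $g_{j+1},\dots,g_n$.

**Lemma 5.** *Suppose (4) holds, and put $\varepsilon=\gamma/(4n\Gamma^2)$.*

(i) *$F$ is a $C^\infty$ $P_*(\kappa)$-mapping and a uniform P-function with modulus $\gamma/(8n\Gamma^3)$.*

(ii) *$F$ has a zero $x^*$ with $e\le x^*\le3e$, and (A1) holds with $\Lambda=O(n\Gamma^2/\delta)$.*

(iii) *If $\|H(x)\|\le\varepsilon$, then $\|g(U(x-2e))\|\le\delta$.*

*Proof.* Take two points $y,y'$, and mark the values at $y'$ by a prime. Put $v=y-y'$, $w=G-G'$ and

$$\omega_j=\theta^jB_j(s_j-s_j'),\qquad \tilde w=\omega+\gamma(g-g').$$

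The numbers $\omega_j$ and $g_j-g'_j$ never have opposite signs. Therefore

$$(g_j-g_j')\tilde w_j\ge0,\qquad \|\tilde w\|\ge\|\omega\|,\qquad \|\tilde w\|\ge\gamma\|g-g'\|\ge\gamma\|v\|/2 .$$

Telescoping the product gives $|B_j-B_j'|\le2\sum_{i<j}B_i|s_i-s_i'|$. Hence

$$|w_j-\tilde w_j|\le\theta^j|B_j-B_j'|+\gamma\theta\|v\|\le4\theta\|\omega\|+\gamma\theta\|v\|\le6\theta\|\tilde w\| .$$

It follows that

$$\|w\|\ge\|\tilde w\|/2\ge\gamma\|v\|/4,\qquad v_jw_j\ge-7\theta\|v\|\,\|\tilde w\|\ge-14\theta\|v\|\,\|w\|. \tag{6}$$

Lemma 4 and $\|v\|\ge\|u\|/\Gamma$ now give (i).

We next show that

$$\|G(y)\|<\gamma\quad\Longrightarrow\quad\|g(y)\|\le\delta. \tag{7}$$

If $\|g(y)\|>\delta$, there is a first index $j$ with $|s_j|>1/2$. Then $\theta^jB_j|s_j|\ge(\theta/2)^n=2\gamma$. If $|y_j|\le1$, this gives $|G_j|\ge\gamma$. If $|y_j|>1$, then $s_j$ has the sign of $y_j$ by (4), and again $|G_j|\ge\gamma$. This proves (7).

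By (6) and invariance of domain, $G$ is onto, so it has a zero $y^*$. By (7) and (4), $\|y^*\|\le2\theta$. Thus $x^*=2e+U^{-1}y^*$ lies between $e$ and $3e$. Differentiation gives $\|\nabla F\|=O(n\Gamma^2/\delta)$, and then $F(x^*)=0$ bounds $F(0)$. This proves (ii).

Finally, let $\|H(x)\|\le\varepsilon$ and $u=x-x^*$. For each $i$, either $|F_i(x)|\le\varepsilon$, or $F_i(x)>0$ and $x_i\le\varepsilon<x_i^*$. In both cases $u_iF_i(x)\le\varepsilon\|u\|$. The first inequality in (3) gives $\|G(U(x-2e))\|\le2n\Gamma^2\varepsilon<\gamma$; this is also true if $u=0$. Now (iii) follows from (7). □

It remains to choose $g$. We give it independent random perturbations at $N\ge n$ different scales. Put

$$S(j,l)=\sum_{i=0}^{j}\binom li,\qquad T=S(n,N),\qquad D=1200\cdot2^n(TnN)^2/\theta,$$

and

$$h_l=D^{\,l-N}\quad(0\le l\le N),\qquad \rho_l=\frac{\theta h_l}{6nN},\qquad \delta=h_0 .$$

Fix a nonnegative $C^\infty$ function $\phi$ supported in $[-3/4,3/4]$, with $|\phi'|\le3$ and $\sum_{k\in\mathbb Z}\phi(r-k)=1$. Let the coefficients $\xi_{j,l,\nu}$ be independent and uniform on $[-1,1]$, and set

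$$g_j(y)=y_j+\sum_{l=1}^N\rho_l\sum_{\nu\in\mathbb Z^n}\xi_{j,l,\nu}\prod_{i=1}^n\phi(y_i/h_l-\nu_i). \tag{8}$$

The $l$th term has modulus at most $\rho_l$, and its gradient has 1-norm at most $6n\rho_l/h_l=\theta/N$. So (4) holds for every choice of the coefficients.

**Lemma 6.** *Let $F$ be given by (5) and (8). Suppose a deterministic algorithm makes fewer than $T$ queries and receives at each one the value of $F$ and all its derivatives. With probability at least $9/10$, no query $x$ satisfies $\|g(U(x-2e))\|\le\delta$.*

*Proof.* We describe queries in the variable $y=U(x-2e)$. The *depth* of $y$ is the largest $d\in\{0,\dots,n\}$ such that $|g_j(y)|\le\delta$ for all $j\le d$.

We draw the coefficients only when they are needed. At a query $y$, take $j=1,2,\dots$ in turn. Expose all $\xi_{j,l,\nu}$ with $\|y/h_l-\nu\|<1$, and stop as soon as $|g_j(y)|>\delta$. The exposed coefficients determine $G$ near $y$, and hence they determine the answer. Coefficients with first index $j$ are exposed only by queries of depth at least $j-1$.

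Call a query *$(j,l)$-fresh* if it has depth at least $j-1$ and no earlier query of depth at least $j-1$ lies within distance $2h_l$. When the procedure reaches index $j$ at such a query, none of the coefficients $\xi_{j,l,\nu}$ that it needs has been exposed. One of them has weight at least $2^{-n}\rho_l$ in (8). Conditionally on the past and on the other coefficients needed for $g_j(y)$, the value $g_j(y)$ is therefore uniform on an interval of length at least $2^{1-n}\rho_l$. So the inequality

$$|g_j(y)|>20Th_{l-1} \tag{9}$$

fails with conditional probability at most

$$\frac{2^n\cdot20Th_{l-1}}{\rho_l}=\frac1{10TnN}.$$

There are fewer than $TnN$ triples consisting of a query, an index $j$ and a scale $l$. Thus, with probability at least $9/10$, (9) holds at every $(j,l)$-fresh query for all $j$ and $l$. We assume this from now on.

Put $R_0=0$ and $R_l=R_{l-1}+2Th_l$, so that $R_l\le4Th_l$. We claim that every query $y$ of depth at least $j$ has at least $S(j,l)$ queries within distance $R_l$, counting itself. This is clear if $j=0$ or $l=0$. We proceed by induction on $l$, with $j,l\ge1$.

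Starting at $y$, repeatedly pass to an earlier query of depth at least $j-1$ within distance $2h_l$, for as long as one exists. This ends at a $(j,l)$-fresh query $y'$ with $\|y'-y\|\le2Th_l$. The function $g_j$ is 2-Lipschitz, $|g_j(y)|\le\delta$, and $y'$ satisfies (9). Hence

$$\|y'-y\|>9Th_{l-1}>2R_{l-1}.$$

The balls of radius $R_{l-1}$ about $y$ and $y'$ are disjoint, and both lie within distance $R_l$ of $y$. By induction they contain at least

$$S(j,l-1)+S(j-1,l-1)=S(j,l)$$

queries. This proves the claim.

A query of depth $n$ would therefore require at least $S(n,N)=T$ queries in total. □

We can now give the main result of this section.

**Theorem 1.** *Let $0<\kappa\le1$, $N\ge n\ge2$ and $T=\sum_{i=0}^n\binom Ni$. There are numbers $\Lambda,\varepsilon$ with*

$$L=O\big(N(\ln T+\ln(1/\kappa))\big)$$

*and a class of NCPs satisfying (A1) and (A2) with the following properties.*

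1. *Each mapping in the class is a $C^\infty$ $P_*(\kappa)$-mapping and a uniform P-function with modulus at least $\exp(-O(L))$. Its solution is unique and strictly complementary.*
2. *For every randomized algorithm that makes at most $T-2$ evaluations, there is a problem in the class on which it returns a point with $\|H(x)\|\le\varepsilon$ with probability at most $1/10$. This remains true if evaluations return derivatives of all orders.*

*In particular, success with probability greater than $1/10$ requires at least $2^n-1$ evaluations for $L=O(n^2+n\ln(1/\kappa))$. For fixed $n$ and $\kappa$ it requires $\Omega((L/\ln L)^n)$ evaluations as $L\to\infty$.*

*Proof.* Take the mappings given by (5) and (8), with $\Lambda$ and $\varepsilon$ from Lemma 5. Since $T\ge\max\{2^n,N\}$, we have $\ln D=O(\ln T+\ln(1/\kappa))$. Also $L=O(N\ln D)$. Property 1 follows from Lemma 5, because an NCP with a uniform P-function has at most one solution.

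Fix the random choices of the algorithm and treat its output as one more query. By Lemma 5(iii) and Lemma 6, it succeeds with probability at most $1/10$ over the coefficients. Averaging over its random choices gives property 2.

For $N=n$ we have $T=2^n$. For fixed $n$ and $\kappa$ we have $T\ge(N/n)^n$ and $L=O(N\ln N)$. □

*Remark.* For uniform P-functions with modulus at least $\exp(-O(L))$, the exponent $n$ cannot be raised. If $x_n$ is fixed and the NCP in the other variables is solved, then $F_n$ becomes a strongly increasing Lipschitz function of $x_n$. Nested bisection, with accuracy $\exp(-O(L))$ at each level, therefore uses $O(L^n)$ evaluations in fixed dimension.

## 4. A smooth reformulation of GCP

In this section and the next, (A1) and (A3) hold. The symbol $O(\cdot)$ hides absolute constants that do not depend on $C_0$.

Put $R=C\Lambda^2$, $\tau=\varepsilon/(4R)$ and $t=\tau^2/\ln(2m_0)$. We apply the exponential smoothing function to each block and to the sign constraint, and define

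$$F_i(x)=-t\ln\sum_{j=1}^{m_i}\exp\big(-W^i_j(x)/t\big)+\tau x_i-\frac t\tau\ln\big(1+\exp(-x_i/t)\big). \tag{10}$$

This mapping is continuously differentiable. It is subordinate to the $P_*(\kappa)$-family

$$\mathcal N_i=\mathcal N_i^W+[\tau,\tau+1/\tau]\,e_i^T,$$

whose rows have 1-norm at most $\Lambda_1=\Lambda+\tau+1/\tau$. By Lemma 2, applied to $\mathcal N^W$, it has a unique zero. From now on $x^*$ denotes this zero.

**Lemma 7.** *We have $\|x^*\|\le R$. If $\|x-x^*\|\le\varepsilon/(2\Lambda)$, then $\|H(x)\|\le\varepsilon$.*

*Proof.* Let $\hat x$ be the solution in (A1). Put $u=x^*-\hat x$, $y_k=\min_jW^k_j(x^*)$, $\hat y_k=\min_jW^k_j(\hat x)$ and $\nu_k=(-x_k^*)_+$.

Exponential smoothing lowers the minimum of $m$ numbers by an amount between $0$ and $t\ln m$. So $F(x^*)=0$ gives

$$y_k=-\tau x_k^*+\nu_k/\tau+r_k,\qquad 0\le r_k\le\tau. \tag{11}$$

We have $\hat x_k\hat y_k=0$, $0\le\hat y_k\le2\Lambda^2$ and $u_k\nu_k\le-\nu_k^2$. Hence

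$$u_k(y_k-\hat y_k)\le-\tau u_k^2+2\Lambda^2\tau|u_k|-\frac{\nu_k^2}\tau+2\Lambda^2\nu_k\le4\tau\Lambda^4-\frac{\tau u_k^2}2-\frac{\nu_k^2}{2\tau}.$$

Lemma 1 for $\mathcal N^W$ gives $u_k^2\le8C\Lambda^4$ and $\nu_k^2\le8C\Lambda^4\tau^2$. Thus $\|x^*\|\le R$ and $\nu_k\le\tau R$.

If $x_k^*\ge0$, then $|H_k(x^*)|\le|y_k|\le2\tau R$ by (11). If $x^*_k<0$, then $y_k\ge0$ and $|H_k(x^*)|=\nu_k$. So $\|H(x^*)\|\le\varepsilon/2$. The lemma follows because $H$ is $\Lambda$-Lipschitz. □

The equation $F(x)=0$ can be very badly conditioned. The algorithm therefore maintains a scaling and an affine model.

**Definition 3.** *A state consists of a centre $x^0$, widths $\ell_1,\dots,\ell_n>0$, a level $\mu>0$, and an affine mapping $A$ whose linear part is a representative matrix of $\mathcal N$. The state is valid if*

$$|x_k^*-x_k^0|\le\ell_k,\qquad |A_k(x^*)|\le\mu/\ell_k\qquad(k=1,\dots,n).$$

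To *normalize* a state, substitute $x^0+{\rm diag}(\ell)x$ for $x$, and multiply $F_k$ and $A_k$ by $\ell_k/\mu$. All products in (2) are then multiplied by the same number $1/\mu$. So the transformed family is again a $P_*(\kappa)$-family.

We keep the symbols $F,A,\mathcal N,x^*$ for the normalized objects. In a valid state we then have

$$\|x^*\|\le1,\qquad \|A(x^*)\|\le1,\qquad A(x)=Mx+q .$$

Put

$$K=(I+M)^{-1},\qquad \bar x=-Kq,\qquad \|u\|_M=\max\{\|u\|,\|Mu\|\}.$$

Lemma 2 gives $\|K\|\le C$, and hence $\|Kz\|_M\le2C\|z\|$. Moreover,

$$x^*-\bar x=K\big(x^*+A(x^*)\big). \tag{12}$$

We call a state *balanced* if every row of $K$ has 1-norm greater than $1/4$. In that case there are vectors $u^1,\dots,u^n$ with

$$u^k=Kz^k,\qquad \|z^k\|\le1,\qquad u^k_k>1/4. \tag{13}$$

The remaining parameters depend only on $C$:

$$\alpha=C^{-3},\quad \beta=C^{-6},\quad \eta=C^{-11},\quad \lambda=C^{-19},\quad \zeta=C^{-27},\quad B=C^{29},\quad \sigma=\frac{\zeta^3}{288CB^5}.$$

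In a valid normalized state, we clip $F$ to a band around $A$ and then average:

$$\tilde F_k={\rm median}\{A_k-1,\ F_k,\ A_k+1\},\qquad \Phi(x)=\mathbb E\,\tilde F\Big(x+\frac\sigma{2C}K(\xi+\xi')\Big). \tag{14}$$

Here $\xi$ and $\xi'$ are independent and uniform on $[-1/2,1/2]^n$. Both $\tilde F$ and $\Phi$ are subordinate to $\mathcal N$, and

$$\tilde F(x^*)=0,\qquad \|\tilde F(x)-A(x)\|\le1,\qquad \|\Phi(x)-A(x)\|\le1. \tag{15}$$

By the intermediate value theorem, for each $x$ and $k$ there is a point $x'$ with

$$\|x'-x\|_M\le\sigma,\qquad \Phi_k(x)=\tilde F_k(x'). \tag{16}$$

Since $\tilde F$ may be very steep, $\Phi$ need not be close to it. The next lemma shows that averaging nevertheless has little effect on the products in (2).

**Lemma 8.** *Suppose $\|u\|_M\le B$, $\|u'-u\|_M\le2\sigma$, $v\in I_k(u')$ and $|v|\le B$. Then $\pi_k(u)\le u_kv+\zeta$.*

*Proof.* Put $s=\zeta/(2B)$. If $|u_k|\le s$, then $\pi_k(u)\le u_k(Mu)_k\le sB\le u_kv+\zeta$.

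Otherwise we may change the signs of $u,u',v$ and assume $u_k>s$. Choose $b\in\mathcal N_k$ with $bu'=v$. Put $d=u'-u$, $r=s/(4\sigma)\ge2$ and $w=u+rd$. Then $w_k\ge s/2$ and $\|w\|_M\le2B$.

For every $l$ we have $\pi_l(w)\le w_l(Mw)_l\le4B^2$. Lemma 1 therefore gives $bw\ge-8CB^2/s$. Since $bw=v+(r-1)bd$, it follows that $bd\ge-72CB^2\sigma/s^2$. Hence

$$\pi_k(u)\le u_k(v-bd)\le u_kv+72CB^3\sigma/s^2=u_kv+\zeta .\qquad\square$$

Let $\psi$ be the odd function that vanishes on $[-1,1]$ and has $\psi'(s)=\min\{|s|-1,1\}$ elsewhere. We apply it to vectors componentwise, and put

$$\Xi(x)=\Phi(x)+\zeta x+\psi(x).$$

**Lemma 9.** *Suppose the state is valid and balanced. Let $\|r\|\le1$ and $0<\vartheta<1$. With probability at least $1-\vartheta$, a damped Newton method finds a point $p$ with $\|\Xi(p)-r\|\le\zeta$. It uses $C^{O(1)}\ln(2/\vartheta)$ evaluations of $F$ and arithmetic operations.*

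*Proof.* Put $\Theta(z)=\Xi(\bar x+Kz)-r$ and $\sigma'=\sigma/(2C)$. In the variable $z$, each component of $\Phi-A$ is obtained from a continuous function of modulus at most 1 by averaging twice over a cube of side $\sigma'$. A partial derivative of a cube average is the difference of two face averages, divided by $\sigma'$. So the first and second partial derivatives are bounded by $2/\sigma'$ and $4/\sigma'^2$.

It follows that $\nabla\Theta$ has Lipschitz constant $C^{O(1)}$. It also follows that every Jacobian $J$ of $\Phi$, which is a representative matrix, satisfies $\|Ju\|\le Z\|u\|_M$ for some $Z=C^{O(1)}$ with $Z\ge 1$.

We need the reverse estimate

$$\|Mu\|\le O(C^3Z^2)\max\{\|u\|,\|Ju\|\}. \tag{17}$$

Scale $u$ so that the maximum equals $1/8$, and put $w=u^k\pm u$ with $u^k$ from (13). Then $w_k\ge1/8$, and both $\|w\|$ and $\|Jw\|$ are at most $3CZ$. So $\pi_l(w)\le9C^2Z^2$ for all $l$. Lemma 1 gives $(Mw)_k\ge-72C^3Z^2$ for both signs. Since $\|Mu^k\|\le2C$, this proves (17).

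Now $\nabla\Theta=(J+\Delta)K$, where $\Delta$ is diagonal with entries in $[\zeta,2]$. If $(J+\Delta)u=v$, then Lemma 2 gives $\|u\|\le C\|v\|/\zeta$, and also $\|Ju\|\le\|v\|+2\|u\|$. By (17), $\|(I+M)u\|\le C^{O(1)}\|v\|$. Furthermore $\|\Theta(0)\|=O(C)$, by (12), (15) and $A(\bar x)=-\bar x$. Thus one number $P=C^{O(1)}$ bounds $\|\Theta(0)\|$, every $\|\nabla\Theta(z)^{-1}\|$, and the Lipschitz constant of $\nabla\Theta$.

Apart from known terms, the entries of $\Theta(z)$ and $\nabla\Theta(z)$ are means of random variables bounded by $C^{O(1)}$. Each sample costs at most two evaluations of $F$. By Hoeffding's inequality, $C^{O(1)}\ln(2/\vartheta')$ samples give estimates with

$$\|\hat\Theta-\Theta(z)\|\le\zeta/8,\qquad \|\hat J-\nabla\Theta(z)\|\le1/(8P),$$

except with probability $\vartheta'$.

Start at $z=0$. If $\|\hat\Theta\|\le3\zeta/4$, stop and return $\bar x+Kz$. Otherwise $\|\hat\Theta-\Theta(z)\|\le\|\Theta(z)\|/5$, and the direction $d=-\hat J^{-1}\hat\Theta$ satisfies

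$$\|d\|\le1.4P\|\Theta(z)\|,\qquad \|\nabla\Theta(z)d+\Theta(z)\|\le\|\Theta(z)\|/2 .$$

Take the step length $h=1/(4P^4)$. By induction $\|\Theta(z)\|\le P$, and

$$\|\Theta(z+hd)\|\le(1-h/2+h^2P^4)\|\Theta(z)\|=(1-h/4)\|\Theta(z)\| .$$

The method therefore stops after $C^{O(1)}$ steps. A union bound with $\vartheta'=\vartheta/C^{O(1)}$ completes the proof. □

## 5. A continuation algorithm and its complexity

In each phase we perturb the $i$th equation in both directions, for every $i$. If $x_i$ responds little, we can halve its width. If it responds strongly, we can find a better $i$th row for the affine model. In either case the level $\mu$ can be halved.

**Algorithm 1.** Start with $x^0=0$, $\ell_k=R$ for all $k$, $\mu=\Lambda_1R^2$ and $A(x)=\nabla F(0)x$. Steps 1 and 3 use normalized coordinates. Their results are converted back when the state is updated.

**Step 1.** *Balancing.* While some row $k$ of $K$ has 1-norm at most $1/4$, move the $k$th coordinate of the centre to $\bar x_k$, halve $\ell_k$, and normalize again.

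**Step 2.** *Stopping test.* If $\max_k\ell_k\le\varepsilon/(2\Lambda)$, return the centre.

**Step 3.** *Perturbed equations.* For each $i$, use Lemma 9 to compute points $p^+$ and $p^-$ with

$$\|\Xi(p^\pm)\mp\lambda e_i\|\le\zeta. \tag{18}$$

(a) If $p_i^+-p_i^-\le1/2$, record the number $(p_i^++p_i^-)/2$.

(b) Otherwise draw a uniform point of the segment $[p^-,p^+]$, add the random displacement in (14), and call the result $y$. Repeat until one of the rows $a=e_i^TM$ and $a=\nabla F_i(y)$ satisfies

$$a(p^+-p^-)\le C^2\eta. \tag{19}$$

Record the affine function $a(x-p^-)$.

**Step 4.** *Update.* For each $i$ of type (a), move the $i$th coordinate of the centre to the recorded number and halve $\ell_i$. For each $i$ of type (b), replace $A_i$ by the recorded function. Halve $\mu$ and return to Step 1.

In the next two lemmas the state is valid, $i$ is fixed, and (18) holds.

**Lemma 10.** *We have $\|p^\pm-x^*\|_M\le3$, $\|\Phi(p^\pm)\|\le\eta$, and*

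$$p_i^--2C^{-7}\le x_i^*\le p_i^++2C^{-7}. \tag{20}$$

*Proof.* We treat $p=p^+$; the other case is symmetric. Put $u=p-x^*$.

By (15), $\|\Xi(p)-\Xi(x^*)\|\le3$, so Lemma 2 gives $\|u\|\le3C/\zeta$. By (18) and (15), $\|\Phi(p)\|$ and $\|Mu\|$ are also $O(C/\zeta)$. All three quantities are thus at most $B$.

Lemma 8, together with (16) and $\tilde F(x^*)=0$, gives $\pi_k(u)\le u_k\Phi_k(p)+\zeta$. Substituting (18) and using $2|u_k|-u_k^2\le1$, we obtain

$$\pi_k(u)+u_k\psi(p_k)\le\lambda u_i[k=i]+2\zeta. \tag{21}$$

Here $u_k\psi(p_k)\ge0$, because $|x_k^*|\le1$.

Let $\omega=(\|p\|-1)_+$. Lemma 1 and (21) give $\omega\psi(1+\omega)\le C\lambda(4+\omega)$. This excludes $\omega\ge1$, for then $\psi(1+\omega)\ge1/2$. So $\psi(1+\omega)=\omega^2/2$ and $\omega^3\le10C\lambda$. Consequently $\|u\|\le3$ and $\|\psi(p)\|=O(C^{-12})$. Now (18) gives $\|\Phi(p)\|\le\eta$, and (15) gives $\|Mu\|\le3$.

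Finally, if $u_i<0$, apply Lemma 1 to (21) with $d_i=\lambda|u_i|$. This gives $|u_i|\le2C\zeta/\lambda=2C^{-7}$. □

**Lemma 11.** *Suppose $p_i^+-p_i^->1/2$. Each trial in Step 3(b) succeeds with probability at least $1/2$. Every $a\in\mathcal N_i$ satisfying (19) has*

$$|a(x^*-p^-)|\le1/2 .$$

*Proof.* We repeatedly use Lemma 8 and (16) to compare two points, taking the value of $\Phi$ at $p^\pm$ and the value of $\tilde F$ at other points.

Comparing $p^+$ with $p^-$ gives $\pi_k(p^+-p^-)\le O(\eta)$ for all $k$. By Lemma 1,

$$b(p^+-p^-)\ge-O(C\eta)\qquad\text{for all }b\in\mathcal N_i. \tag{22}$$

The derivative of $\tilde F_i$ at $y$ in the direction $p^+-p^-$ exists almost surely. It equals $a(p^+-p^-)$ for one of the two candidate rows. Its mean is $\Phi_i(p^+)-\Phi_i(p^-)\le2\eta$. The first assertion now follows from (22) and Markov's inequality.

For the second assertion, note that $x_i^*-p_i^-\ge1/4$ or $p_i^+-x_i^*\ge1/4$. We treat the first case and prove $|a(x^*-p^-)|=O(C^{-1})$. In the second case the symmetric argument gives $|a(x^*-p^+)|=O(C^{-1})$, which suffices by (19) and (22).

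*An auxiliary point.* The coordinate $x_i^*$ may be very close to $p_i^+$, so we first find an approximate zero whose $i$th coordinate is slightly smaller. By Lemma 2 there is a point $c$ with

$$\tilde F(c)+\beta(c-x^*+\alpha e_i)=0 .$$

Put $d=c-x^*$. Since $\pi_k(d)\le d_k\tilde F_k(c)$, we have $\pi_k(d)+\beta d_k^2\le\beta\alpha(-d_i)_+$. Lemma 1 and (15) give

$$\|d\|^2\le C\alpha(-d_i)_+,\qquad \|d\|\le C^{-2},\qquad \|\tilde F(c)\|\le2C^{-8},\qquad \|d\|_M\le3. \tag{23}$$

The vector $c-p^-$ has norm at most 4, and its $i$th coordinate is at least $1/8$. Comparing $c$ with $p^-$ therefore gives

$$\pi_k(c-p^-)+\frac{\beta\alpha}8[k=i]\le4\beta\|d\|+5\eta .$$

By Lemma 1, $\beta\alpha/8\le C(4\beta\|d\|+5\eta)$. Since $\beta\alpha=C^{-9}$ and $C\eta=C^{-10}$, we get $\|d\|\ge\alpha/(64C)$. Then (23) gives $-d_i\ge2^{-12}C^{-6}$. Together with (20), this shows

$$p_i^+-c_i\ge2^{-13}C^{-6},\qquad c_i-p_i^-\ge1/8. \tag{24}$$

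*The estimate at $c$.* Let $u$ be either $p^+-c$ or $c-p^-$. By (23) and Lemma 8, $\pi_k(u)\le O(C^{-8})$ for all $k$. Lemma 1 and (24) give $au\ge-O(C^{-1})$. By (19), the two values of $au$ sum to at most $C^{-9}$. Hence

$$|a(c-p^-)|=O(C^{-1}). \tag{25}$$

*Passing from $c$ to $x^*$.* Now put $u=x^*-p^-$. We have $\pi_k(u)\le O(\eta)$ for all $k$, and $u_i\ge1/4$. So $au\ge-O(C\eta)$.

For the upper bound consider

$$w=\tfrac12(x^*+p^-)-c=-d-u/2=u/2-(c-p^-).$$

It satisfies $\|w\|_M\le5$ and $w_i\le-1/16$. We claim that

$$\pi_k(w)\le O(C^{-2})\qquad\text{for all }k. \tag{26}$$

If $|u_k|\le\alpha$, then $|w_k|=O(C^{-2})$, and (26) follows from $\pi_k(w)\le w_k(Mw)_k$.

Suppose $|u_k|>\alpha$. By (16), choose $p'$ with $\|p'-p^-\|_M\le\sigma$ and $\tilde F_k(p')=\Phi_k(p^-)$. Put $u'=x^*-p'$ and $z=(x^*+p')/2$. The points that (16) provides at $p^-$ for the other components lie within $2\sigma$ of $p'$ in the norm $\|\cdot\|_M$. So Lemma 8 gives $\pi_l(u')\le O(\eta)$ for all $l$, and Lemma 1 gives $\pi_k(u')\ge-O(C\eta)$. Also $|u_k'|\ge\alpha/2$.

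The two increments

$$\tilde F_k(z)-\tilde F_k(p'),\qquad \tilde F_k(x^*)-\tilde F_k(z)$$

belong to $I_k(u'/2)$. After multiplication by the sign of $u'_k$, each is therefore at least $-O(C\eta/\alpha)$. Their sum has modulus at most $\eta$. Thus $|\tilde F_k(z)|=O(C\eta/\alpha)=O(C^{-7})$.

The vector $z-c$ is within $\sigma$ of $w$ in the norm $\|\cdot\|_M$. So Lemma 8 and (23) give $\pi_k(w)\le O(C^{-7})$. This proves (26).

By (26) and Lemma 1, $w_i\,aw\ge-O(C^{-1})$. Since $w_i\le-1/16$, we get $aw\le O(C^{-1})$. Finally, by (25),

$$au=2aw+2a(c-p^-)\le O(C^{-1}).\qquad\square$$

We are ready to prove the second main result.

**Theorem 2.** *Suppose (A1) and (A3) hold, with $\kappa$ and $\Lambda$ known, and let $0<\varepsilon\le1$. With probability at least $9/10$, Algorithm 1 returns a point with $\|H(x)\|\le\varepsilon$ after at most*

$$\big(2n(1+\kappa)\big)^{O(1)}\,L\ln(2L)$$

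*evaluations. The number of real arithmetic operations, exponentials, logarithms and uniform random numbers is at most $m_0$ times a bound of the same form.*

*Proof.* Suppose first that every call of Lemma 9 succeeds.

The initial state is valid by Lemma 7. In Step 1, (12) gives $|x_k^*-\bar x_k|\le1/2$. Halving $\ell_k$ only weakens the requirement on $A_k(x^*)$, so this step preserves validity.

In Step 4, consider an index of type (a). By (20), the recorded number is within $1/2$ of $x_i^*$, and the ratio $\mu/\ell_i$ does not change. For an index of type (b), the ratio $\mu/\ell_i$ is halved, and Lemma 11 gives the required bound on the new $A_i(x^*)$. So all states are valid. By Lemma 7, the point returned in Step 2 has the required residual.

We next count the phases. In a balanced normalized state, $M-{\rm diag}(\tau\ell_l^2/\mu)$ is a $P_*(\kappa)$-matrix, by the definition of $\mathcal N$. The vector $u^k$ in (13) satisfies

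$$u_l^k(Mu^k)_l=u^k_l(z^k_l-u^k_l)\le1/4\qquad\text{for all }l.$$

Apply Lemma 1 to the rows of that $P_*(\kappa)$-matrix, with $d_l=\tau\ell_l^2(u_l^k)^2/\mu$. Since $u^k_k>1/4$, we obtain

$$\ell_k^2\le4C\mu/\tau .$$

After $j$ phases $\mu=2^{-j}\Lambda_1R^2$. So the stopping test is passed after $O(L+\ln C)$ phases.

To count the balancing operations, suppose row $k$ of $K=I-MK$ has 1-norm at most $1/4$. Since $\|K\|\le C$, this forces $\|e_k^TM\|_1\ge3/(4C)$. On the other hand, $\|e_k^TM\|_1\le\ell_k\Lambda_1R/\mu$. After $j$ phases, Step 1 can therefore select $k$ only if $\ell_k\ge3R2^{-j}/(4C)$. Widths never increase, so Step 1 is executed $O(n(L+\ln C))$ times in total.

Finally, there are $O(n(L+\ln C))$ calls of Lemma 9 and of Step 3(b). Give each call a failure probability $\vartheta$ equal to a sufficiently small constant multiple of $1/(n(L+\ln C))$. For Step 3(b), $\lceil\log_2(1/\vartheta)\rceil$ trials suffice by Lemma 11. A union bound gives success probability at least $9/10$. Lemma 9 gives the stated cost, since evaluating (10) and its Jacobian takes $O(nm_0)$ operations. □

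*Remark.* Assumption (A3) holds, for example, if $W^i_j(x)=N^i_jx+\varphi_{ij}(x_i)$, where the representative submatrices of $N$ are $P_*(\kappa)$-matrices and the $\varphi_{ij}$ are nondecreasing. It also holds whenever the gradients in each block lie in a compact set and all matrices formed from these sets are P-matrices. In that case compactness gives a finite $\kappa$, although it may be large.

## 6. Concluding remarks

For the GLCP there is only one way to impose the $P_*(\kappa)$ property on representative submatrices. For the GCP there are two. The pointwise condition (A2) admits no polynomial algorithm in the oracle model for any $\kappa>0$, even for smooth uniform P-functions with a strictly complementary solution. Some further hypothesis, such as the smoothness conditions of interior point theory, is therefore unavoidable. The row-wise condition (A3) is a sufficient hypothesis that involves first derivatives only.

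Both results have limits. Theorem 1 concerns functions given by an oracle and implies no hardness for linear problems. The polynomial in Theorem 2 has a very high degree, and we make no claim about the practical performance of Algorithm 1. Also, (A3) with $\kappa=0$ is stronger than monotonicity, so Theorem 2 does not contain the monotone case.

Two questions remain open. The first is whether Theorem 2 has a deterministic version. The second is whether polynomial complexity persists when one assumes only that the convex hull of all Jacobians consists of $P_*(\kappa)$-matrices. A positive answer would cover both monotone mappings and the problems satisfying (A3).

## References

1. Borzechowski, M., Fearnley, J., Gordon, S., Savani, R., Schnider, P., Weber, S. (2024): Two choices are enough for P-LCPs, USOs, and colorful tangents. arXiv:2402.07683
2. Burke, J.V., Xu, S. (2002): Complexity of a noninterior path-following method for the linear complementarity problem. J. Optim. Theory Appl. **112**, 53–76
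3. Chen, X., Qi, L., Sun, D. (1998): Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities. Math. Comput. **67**, 519–540
4. Cottle, R.W., Dantzig, G.B. (1970): A generalization of the linear complementarity problem. J. Comb. Theory **8**, 79–90
5. Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J. (2026): Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376
6. E.-Nagy, M., Végh, L.A. (2026): Handicap reduction for linear complementarity problems. arXiv:2605.10701
7. Ermoliev, Y.M., Norkin, V.I., Wets, R.J.-B. (1995): The minimization of semicontinuous functions: mollifier subgradients. SIAM J. Control Optim. **33**, 149–167
8. Etessami, K., Papadimitriou, C., Rubinstein, A., Yannakakis, M. (2020): Tarski's theorem, supermodular games, and the complexity of equilibria. In: Proceedings of the 11th Innovations in Theoretical Computer Science Conference
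9. Fearnley, J., Gordon, S., Mehta, R., Savani, R. (2020): Unique end of potential line. J. Comput. Syst. Sci. **114**, 1–35
10. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A. (1989): Exponential lower bounds for finding Brouwer fixed points. J. Complexity **5**, 379–416
11. Jansen, B., Roos, K., Terlaky, T., Yoshise, A. (1997): Polynomiality of primal-dual affine scaling algorithms for nonlinear complementarity problems. Math. Program. **78**, 315–345
12. Kojima, M., Megiddo, N., Noma, T., Yoshise, A. (1991): A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science 538. Springer, Berlin
13. Kort, B.W., Bertsekas, D.P. (1972): A new penalty function algorithm for constrained minimization. In: Proceedings of the 1972 IEEE Conference on Decision and Control, New Orleans
14. Ma, H., Végh, L.A., Vladu, A. (2026): Newton steps are faster for linear complementarity problems. arXiv:2611.07815
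15. MacWilliams, F.J., Sloane, N.J.A. (1977): The Theory of Error-Correcting Codes. North-Holland, Amsterdam
16. Nemirovski, A., Onn, S., Rothblum, U.G. (2010): Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78
17. Nemirovsky, A.S., Yudin, D.B. (1983): Problem Complexity and Method Efficiency in Optimization. Wiley, New York
18. Peng, J.-M., Lin, Z. (1999): A non-interior continuation method for generalized linear complementarity problems. Math. Program. **86**, 533–563
19. Qi, H.-D., Liao, L.-Z. (1999): A smoothing Newton method for extended vertical linear complementarity problems. SIAM J. Matrix Anal. Appl. **21**, 45–66
20. Zhao, Y.B., Isac, G. (2000): Quasi-$P_*$-maps, $P(\tau,\alpha,\beta)$-maps, exceptional family of elements, and complementarity problems. J. Optim. Theory Appl. **105**, 213–231
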